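# A Short Proof that the Recoverable Robust Two-Level Network Design Problem is NP-Hard on Stars

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the recoverable robust two-level network design problem, an edge can be upgraded before the primary customers are known, or afterwards at a higher price. Álvarez-Miranda, Ljubić, Raghavan and Toth proved that this problem, with the scenarios listed in the input, is NP-hard even on a star with uniform regular and late upgrade costs. We give a simpler proof of their theorem. Our scenarios are the complements of the sets of a hitting set instance to which one singleton has been added. A single identity for the objective function then shows that the optimal solutions correspond exactly to the minimum hitting sets.

**Key words:** network design, recoverable robustness, computational complexity, hitting set

---

## 1. Introduction

The operator of a communication network often has to lay its links before learning which customers will require high-grade service. Equipping a link for that service at once may prove unnecessary, while doing so later is more expensive. Recoverable robustness (Liebchen et al. (2009)) models this trade-off by charging for the initial decisions and for their repair in the worst scenario.

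Álvarez-Miranda et al. (2015) applied this concept to networks with two technologies, obtaining the Recoverable Robust Two-Level Network Design (RRTLND) problem. Their Theorem 1 states that the problem is NP-hard on trees with uniform regular and late upgrade costs, and the trees in their proof are stars. Thus the timing of the upgrades is difficult even when there is no topology to choose.

### 1.1 Our Contribution and Outline of the Paper

We prove the same theorem, also on stars, by a simpler reduction.

The original proof, as given in the preprint of that paper, starts from a graph with $N$ nodes and vertex cover number $C$. Nodes become leaves, edges become scenarios, and the upgrade costs are $1$ and $M=N/2$. The proof assumes without loss of generality that $C<N/2$. It then compares three kinds of solutions, whose best costs are $2M$, $C+M$ and $N$. Its passage through the multicut problem can be skipped, but the assumption on $C$ cannot: if $C\ge N/2$, then $C+M\ge\min\{2M,N\}$ for every $M$, and the optimum does not depend on $C$. A complete version therefore needs a preliminary padding of the graph.

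Our reduction encodes the cover by the upgrades that are *postponed*. It applies to any hitting set instance, whatever the size of its optimum, and it replaces the three-way comparison by one identity. The only external fact it uses is the NP-hardness of the hitting set problem.

In §1.2 we recall the deterministic problem and discuss earlier work, including a reduction with which ours shares several ingredients. The RRTLND problem is defined in §2.1 and the theorem is proved in §2.2. We conclude in §3.

### 1.2 The Two-Level Network Design Problem

**The Deterministic Problem.** Let $G=(V,E)$ be a connected graph with $m$ edges and a set $P\subseteq V$ of *primary* nodes. An edge $e$ costs $b_e\ge 0$ with the *secondary* technology, and a further $u_e\ge 0$ if it is upgraded to the *primary* technology. The Two-Level Network Design (TLND) problem asks for a spanning tree and an upgraded subtree containing $P$, of minimum total cost.

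**Literature Review.** The TLND problem goes back to Duin and Volgenant (1991); see also Balakrishnan et al. (1994). Two-stage covering problems with a worst-case objective over a list of demand sets were studied by Dhamdhere et al. (2005).

The closest argument to ours that we know is due to Goerigk et al. (2018, Theorem 4). They reduce set cover to a robust selection problem in which each item is bought either now or later. Their reduction already lets the postponed items form the cover, counts them through the difference between prices $M$ and $M+1$, and adds one item and one scenario. However, it uses first-stage prices $M$ and $2M$ and second-stage prices $0$, $M$, $M+1$ and $2M$, so it does not give hardness for uniform costs. Kasperski and Zieliński (2017, Theorem 5) likewise write the cost as a constant plus a function of the postponed set, in a reduction from subset sum with item-dependent prices. What we add is that a single late price suffices once one of the sets to be hit is a singleton.

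## 2. The Recoverable Robust TLND (RRTLND) Problem

We first state the model of Álvarez-Miranda et al. (2015), and then turn to its complexity on trees.

### 2.1 Definition of the RRTLND Problem

The set $P$ is replaced by an explicit list of *scenarios* $P^k\subseteq V$, $k\in K$, each containing a given root $r$. Upgrading edge $e$ costs $u_e$ in the first stage (the *regular* upgrade cost), and $r_e^k\ge u_e$ once scenario $k$ is known (the *late* upgrade cost).

A first-stage solution consists of a spanning tree $X\subseteq E$ and a connected, possibly empty, set $Y^0\subseteq X$ of upgraded edges. A *recovery* for scenario $k$ is a set $Y^k\subseteq X\setminus Y^0$ such that $Y^0\cup Y^k$ is a tree connecting $P^k$. The problem is to attain

$$
OPT_{RR}=\min_{X,\,Y^0}\Big\{\sum_{e\in X}b_e+\sum_{e\in Y^0}u_e+\max_{k\in K}\,\min_{Y^k}\sum_{e\in Y^k}r_e^k\Big\}.
$$

The upgrade costs are *uniform* if $u_e$ does not depend on $e$, and $r_e^k$ depends on neither $e$ nor $k$.

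### 2.2 The RRTLND Problem on Trees

#### 2.2.1 Complexity on Stars with Uniform Costs

In the *hitting set* problem we are given nonempty subsets $A_1,\dots,A_q$ of a finite set $U$, and we seek the minimum size $\tau$ of a subset of $U$ that meets all of them. This problem is NP-hard, since its restriction to sets of size two is the vertex cover problem (Karp (1972)).

**Theorem 1** (Álvarez-Miranda et al. (2015)). *The RRTLND problem remains NP-hard when $G$ is a star and the regular and late upgrade costs are uniform.*

*Proof.* Given a hitting set instance, add a new element $z$ and the set $A_0=\{z\}$. The minimum hitting sets of $A_0,\dots,A_q$ have size $\tau+1$. Let $G$ be the star with center $r$ and with the $m=|U|+1$ elements of $U\cup\{z\}$ as leaves. For all $e\in E$ and $k\in K=\{0,\dots,q\}$, put

$$
P^k=V\setminus A_k,\qquad b_e=0,\qquad u_e=m,\qquad r_e^k=m+1 .
$$

This instance is built in polynomial time.

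On a star, a first-stage solution is just an arbitrary set $D$ of leaves whose edges are *not* upgraded. In scenario $k$, the edges that must be recovered are those leading to $D\cap P^k=D\setminus A_k$. The total cost is therefore

$$
m\,(m-|D|)+(m+1)\max_{k\in K}|D\setminus A_k|
\;=\;m^2+|D|-(m+1)\min_{k\in K}|D\cap A_k|, \tag{1}
$$

because $|D\setminus A_k|=|D|-|D\cap A_k|$.

Since $|A_0|=1$, the minimum in (1) is $1$ if $D$ meets every $A_k$, and $0$ otherwise. So a hitting set $D$ costs $m^2+|D|-(m+1)<m^2$, while any other set costs at least $m^2$. The optimal sets $D$ are thus exactly the minimum hitting sets of $A_0,\dots,A_q$, and

$$
OPT_{RR}=m^2-m+\tau . \qquad\square
$$

#### 2.2.2 An Example and Remarks

Let $U=\{1,2,3\}$, $A_1=\{1,2\}$ and $A_2=\{2,3\}$, so that $\tau=1$ and $m=4$. The scenarios are $P^0=\{r,1,2,3\}$, $P^1=\{r,3,z\}$ and $P^2=\{r,1,z\}$. The optimal solution postpones $D=\{2,z\}$. It pays $2\times 4$ for leaves $1$ and $3$ in the first stage, and $5$ for one late upgrade in each scenario. The total is $13=m^2-m+\tau$.

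All costs in the reduction are integers no larger than $|V|=m+1$, so the problem is NP-hard in the strong sense. The choice $b_e=0$ is only a convenience: on a tree $X=E$, and other secondary costs add the same constant to every solution.

The two proofs of Theorem 1 produce different hard instances. In the original ones, each scenario has only two primary leaves, a feature that is not part of the theorem and that our instances do not share. On the other hand, the ratio of late to regular upgrade cost grows linearly with the size of the original instances, whereas in ours it is $1+1/m$.

## 3. Conclusions

We derived the NP-hardness of the RRTLND problem on stars with uniform upgrade costs from identity (1). With complemented scenarios, the objective charges one unit for each postponed leaf and grants a rebate determined by the set that is hit least often. The singleton makes this rebate all or nothing, so the only way to earn it is to postpone a hitting set. As in the original proof, both the number of scenarios and the ratio of the two upgrade costs vary with the instance.
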